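# Semi-Supervised Logistic Regression with More Covariates than Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data allow a distributed estimator to work when the dimension $p$ exceeds the number of labels on each machine. We ask how many unlabeled observations are needed once $p$ exceeds the total number $N$ of labels. For one coefficient of a logistic regression, with no sparsity and an unknown sub-Gaussian design, we prove that the minimax mean squared error with $M$ unlabeled observations is of order $\min\{1,p/\min(N^2,M)\}$ whenever $N^{1+\epsilon}\le p\le N^{2-\epsilon}$. In this range, consistency is possible exactly when $M/p\to\infty$, and unlabeled data keep improving the rate until $M$ reaches $N^2$. One round of communication attains the rate. We then prove a computational barrier. If noisy sparse parities are hard to detect, no polynomial-time estimator is uniformly consistent for $p=N^a$ with $a>1$, however many unlabeled observations are available. For $a<2$, every fixed accuracy is nevertheless attainable in polynomial time.

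**Keywords:** Semi-supervised Learning, Distributed Learning, Logistic Regression, Minimax Rate, Computational Lower Bound

## 1. Introduction

In many applications covariates are plentiful and labels are scarce. Semi-supervised methods use the extra covariates to improve estimation (Chakrabortty and Cai, 2018; Zhang et al., 2019). In the distributed setting, Tu et al. (2024) use them to stabilize the Hessian in the approximate Newton method of Shamir et al. (2014). Their estimator allows the dimension $p$ to exceed the labeled sample size of each machine. Its theory still requires $p$ to be smaller than the total number $N$ of labels.

When $p\gg N$, a dense coefficient vector cannot be recovered, but a single coefficient may be estimable. In the linear model with known $\Sigma=\mathbb E[XX^{\mathrm T}]$, the average of $v^{\mathrm T}\Sigma^{-1}X_iY_i$ is unbiased for $v^{\mathrm T}\beta^*$ in every dimension. With a nonlinear link, the relation between $\mathbb E[YX]$ and $\beta^*$ involves the entire covariate distribution. This raises the question studied here: *how much unlabeled data does it take to estimate a coefficient when $p\gg N$, and can those data be used efficiently?*

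Earlier work without sparsity restricts either the dimension or the design. For general designs, bias correction reaches $p=o(N^{2/3})$ for Z-estimators (Lin et al., 2024) and $p=o(N/\log^2N)$ for linear projection parameters (Chang and Kuchibhotla, 2026). For $p\asymp N$, Sur and Candès (2019) analyze logistic regression with Gaussian covariates. Chen et al. (2024) obtain root-$N$ moment estimators in that regime for Gaussian designs, with an extension to linear images of independent coordinates. The closest work is that of Kong and Valiant (2018). They estimate the variance explained by the best linear predictor with error of order $\sqrt p/N+\sqrt{p/M}$, after whitening with $M$ unlabeled points. Their results for logistic regression assume Gaussian covariates.

We consider the model
$$
X\sim P,\qquad \mathbb P(Y=1\mid X)=\sigma(X^{\mathrm T}\beta^*),\qquad \sigma(t)=\frac1{1+e^{-t}}, \tag{1}
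$$
where $Y\in\{0,1\}$ and $P$ is an unknown sub-Gaussian law on $\mathbb R^p$. Each of $m$ machines holds $n$ independent labeled pairs, and $N=mn$. The master machine also holds $M$ independent unlabeled draws from $P$. The target is $\theta^*=v^{\mathrm T}\beta^*$ for a given unit vector $v$.

Our answer has three parts. First, we determine the minimax rate as a function of $M$ for $N^{1+\epsilon}\le p\le N^{2-\epsilon}$. Although the target is a scalar, the unlabeled sample contributes $p/M$ to the mean squared error, rather than $1/M$. This remains true if the covariance matrix is known. Second, a consistent polynomial-time estimator would detect noisy parities of any fixed large size $k$ in time whose exponent does not depend on $k$. Thus a well-specified model with a convex likelihood has, under a standard hardness hypothesis, a gap between statistical and computational feasibility. Third, any fixed accuracy can be reached in polynomial time, with an exponent that depends on the accuracy.

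Several ideas come from elsewhere. Unbiased estimation of a polynomial approximation is classical (Lepski et al., 1999), as is minimum distance fitting (Wolfowitz, 1957). Diakonikolas et al. (2024) applied Talagrand's comparison theorem to sub-Gaussian moment tensors to obtain sum-of-squares certificates. We use the same theorem for a different norm, related to the row and column norms of Lust-Piquard and Pisier (1991). Our hard designs adapt the moment matching of Diakonikolas et al. (2017), and our hardness proof is an average-case reduction in the tradition of Berthet and Rigollet (2013).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 lists open problems. All proofs are in the Appendix. We write $|\cdot|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\gamma_k$ for the standard Gaussian law on $\mathbb R^k$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants in the assumptions of Section 3.

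## 2. Methodology

### 2.1 Polynomial Inverse of the Mean Map

For a law $Q$ on $\mathbb R^p$, let $g_Q(\beta)=\mathbb E_Q[\sigma(X^{\mathrm T}\beta)X]$. Model (1) gives
$$
\mu^*:=\mathbb E[YX]=g_P(\beta^*).
$$
Minimizing the semi-supervised loss (5) of Tu et al. (2024) amounts to solving the empirical version of this equation. That approach breaks down for $p\gg N$: the range of $g_P$ is bounded, whereas the sample mean of $YX$ has noise of length about $\sqrt{p/N}$. We instead approximate $g_Q^{-1}$ by a polynomial, which can be estimated without bias.

Fix a large integer $\ell$. Let $\sigma_\ell$ be the polynomial with $\sigma_\ell(0)=1/2$ whose derivative is the Chebyshev truncation of $\sigma'$ of degree $\ell^3-1$ on $[-\ell^2,\ell^2]$. Put
$$
\widetilde g(\beta)=\mathbb E_Q[\sigma_\ell(X^{\mathrm T}\beta)X],\qquad \widetilde H(\beta)=D\widetilde g(\beta).
$$
Starting from $b_0=0$, define polynomial maps $b_t=b_t(\mu)$ by
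$$
b_{t+1}=b_t-\eta\sum_{i=0}^{J_t}\big(I-\eta\widetilde H(b_t)\big)^i\big(\widetilde g(b_t)-\mu\big). \tag{2}
$$
The first $T_0$ steps have $J_t=0$ and are gradient steps. The next $\lceil\log_2\ell\rceil$ steps have $J_t=\ell^2$ and are approximate Newton steps. The constants $\eta$ and $T_0$ are fixed in Lemma 10. With $T=T_0+\lceil\log_2\ell\rceil$, let $f_Q(\mu)=v^{\mathrm T}b_T(\mu)$.

### 2.2 Distributed Semi-Supervised Estimation

Our variance bound requires $Q$ to be sub-Gaussian. The empirical law of the unlabeled points is unsuitable, because its atoms have length of order $\sqrt p$. We therefore fit a law from the class $\mathcal P$ of Assumption 1 below. Let $\widehat g$ be the map $g_Q$ of the empirical law, and write $\|g\|_B=\sup_{|\beta|_2\le B}|g(\beta)|_2$. Choose $\widehat Q\in\mathcal P$ with
$$
\|g_{\widehat Q}-\widehat g\|_B\le\inf_{Q\in\mathcal P}\|g_Q-\widehat g\|_B+1/N. \tag{3}
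$$
For a measurable choice, take the first such law in a fixed sequence whose maps $g_Q$ are dense in $\{g_Q:Q\in\mathcal P\}$.

Let $\bar\mu_j$ be the average of $Y_iX_i$ on machine $j$. For a polynomial $f$ of degree at most $m$, define
$$
\mathsf U[f]=\sum_{d=0}^{\deg f}\binom md^{-1}\sum_{j_1<\dots<j_d}\frac{D^df(0)}{d!}[\bar\mu_{j_1},\dots,\bar\mu_{j_d}]. \tag{4}
$$

**Algorithm 1** One-Round Semi-Supervised Coefficient Estimation

> **Input:** Labeled data on $m$ machines and $M$ unlabeled points on the master.
>
> 1. Machine $j$ sends $\bar\mu_j$ to the master, for $j=1,\dots,m$.
> 2. The master fits $\widehat Q$ by (3).
> 3. The master forms $f_{\widehat Q}$ from (2), with $\ell=\lceil4\log N\rceil$.
>
> **Output:** $\widehat\theta$, the projection of $\mathsf U[f_{\widehat Q}]$ onto $[-B,B]$.

## 3. Theoretical Results

Fix constants $\kappa\ge4$, $0<\lambda\le1/2$ and $B\ge2$.

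**Assumption 1** *The law $P$ belongs to the class $\mathcal P$ of laws on $\mathbb R^p$ such that, for every unit vector $a$,*
$$
\mathbb E\exp\{(a^{\mathrm T}X)^2/\kappa^2\}\le2,\qquad \mathbb E(a^{\mathrm T}X)^2\ge\lambda .
$$

**Assumption 2** *The coefficient vector satisfies $|\beta^*|_2\le B$.*

These conditions allow an intercept and dependent coordinates, and they impose no sparsity. Let
$$
\mathfrak R(N,M,p)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P,\ |\beta^*|_2\le B}\mathbb E(\widehat\theta-\theta^*)^2,
$$
where the infimum is over all estimators based on the pooled data. By rotation invariance, $\mathfrak R$ does not depend on $v$.

### 3.1 Convergence Rate of the One-Round Estimator

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon>0$. Let $N\le p\le N^{2-\epsilon}$ and $m\ge\exp\{C(\log\log N)^2\}$. For all large $N$, the output of Algorithm 1 satisfies*
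$$
\mathbb E(\widehat\theta-\theta^*)^2\le C\min\Big\{1,\ \frac p{N^2}+\frac pM\Big\}.
$$

There is no condition on the local sample size. In particular, the case $n=1$ bounds $\mathfrak R$.

The proof needs control of all derivatives of $f_Q$, uniformly over $Q\in\mathcal P$. For a tensor $\mathcal T$ and a subset $S$ of its indices, let $\|\mathcal T\|_S$ be the spectral norm of the flattening whose rows are indexed by $S$. Define
$$
\|\mathcal T\|_\flat=\min\Big\{\sum_S\|\mathcal T_S\|_S:\ \mathcal T=\sum_S\mathcal T_S\Big\}.
$$

**Proposition 2** *If $X\sim Q\in\mathcal P$ and $w\in L^2(Q)$, then for every $d\ge1$,*
$$
\big\|\mathbb E[w(X)X^{\otimes d}]\big\|_\flat\le\{Cd\log(2p)\}^{2d}\,\|w\|_{L^2(Q)}.
$$

This norm is submultiplicative under the compositions in (2). It also controls the Frobenius norm up to a factor $p^{d/4}$. As a result, the term of degree $d$ in the variance of (4) is roughly $(\sqrt p/N)^d$.

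### 3.2 Lower Bound on the Unlabeled Sample Size

The term $p/M$ in Theorem 1 comes from fitting $g_P$ uniformly over a $p$-dimensional ball. This might seem wasteful for a scalar target, but it cannot be avoided.

**Theorem 3** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $N$, all $p\ge N^{1+\epsilon}$ and all $M\ge1$,*
$$
\mathfrak R(N,M,p)\ge c_\epsilon\min\Big\{1,\ \frac p{N^2}+\frac pM\Big\}.
$$

Theorems 1 and 3 together give the minimax rate.

**Corollary 4** *For $N^{1+\epsilon}\le p\le N^{2-\epsilon}$ and all $M\ge1$,*
$$
\mathfrak R(N,M,p)\asymp\min\Big\{1,\ \frac{p}{\min(N^2,M)}\Big\}.
$$

Throughout this range, an unlabeled sample is as good as an unlimited one, up to constants, if and only if $M\gtrsim N^2$.

**Remark 5** *The designs in the proof of Theorem 3 consist of an intercept and a vector whose density is between $1/2$ and $3/2$ times the standard Gaussian density. Their moments can be made Gaussian up to any prescribed order. Exact knowledge of the covariance matrix, or of all moments up to a fixed order, therefore does not remove the term $p/M$.*

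### 3.3 Theory on Polynomial-Time Estimation

Step (3) is not an efficient procedure. We now give evidence that no efficient substitute exists.

In the problem $\mathrm{Parity}(k,q)$, an algorithm may draw independent samples $x\in\{-1,1\}^q$. Under the null, they are uniform. Under the alternative, they have density $1+\frac12\prod_{i\in S}x_i$ with respect to the uniform law, for an unknown set $S$ of size $k$. The algorithm must decide between the two with error probability at most $1/3$. This contains the decision problem for sparse parities with noise rate $1/4$, with the label treated as one coordinate.

The problem is widely conjectured to require time $q^{\Omega(k)}$. See Feldman et al. (2009) for its role in learning theory, and Valiant (2015) for an algorithm with running time about $q^{0.8k}$. We measure time in the real-number model. Arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian draws have unit cost, and a program may contain finitely many real constants.

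**Theorem 6** *Fix $a>1$ and let $p=\lceil N^a\rceil$. Suppose an estimator $\widehat\theta$ uses $N$ labeled pairs and an unlimited supply of unlabeled points, runs in time polynomial in $N$, and satisfies*
$$
\sup_{P\in\mathcal P,\ |\beta^*|_2\le B}\mathbb P\big(|\widehat\theta-\beta_1^*|>\omega\big)\to0\quad\text{for every }\omega>0 .
$$
*Then there is a constant $c_*$ such that, for every sufficiently large $k$, $\mathrm{Parity}(k,q)$ can be solved in time $O_k(q^{c_*})$.*

For example, take $p=N^{3/2}$. By Corollary 4, $N^2$ unlabeled points give error of order $N^{-1/4}$. Under the parity conjecture, no polynomial-time estimator is even uniformly consistent. The next result shows that Theorem 6 cannot be strengthened to a single fixed accuracy.

**Proposition 7** *For all $\epsilon,\omega>0$ there is an estimator that uses polynomially many unlabeled points, runs in polynomial time, and for $p\le N^{2-\epsilon}$ satisfies*
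$$
\sup_{P\in\mathcal P,\ |\beta^*|_2\le B}\mathbb P\big(|\widehat\theta-\theta^*|>\omega\big)\to0 .
$$
*The exponents of both polynomials depend on $\omega$.*

## 4. Concluding Remarks and Future Study

We have determined how the risk for a logistic coefficient depends on the unlabeled sample size when $N^{1+\epsilon}\le p\le N^{2-\epsilon}$. The minimax results are unconditional, while the computational barrier rests on the hardness of noisy sparse parities. Algorithm 1 serves to establish the rate, and we report no experiments with it.

Three questions remain. First, our bounds do not match in the windows $p=N^{1+o(1)}$ and $p=N^{2-o(1)}$. Second, we do not know the best dependence of the running-time exponent on the accuracy $\omega$. Third, the lower bounds use the fact that $Y$ takes finitely many values, so count responses may behave differently.

## Appendix

Appendix A proves the upper bound. Appendix B constructs the hard designs and proves the lower bound. Appendix C treats computation.

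## Appendix A. Proofs for Section 3.1

The norm $\|\cdot\|_\flat$ equals the Euclidean norm on vectors and the spectral norm on matrices. It is invariant under permutations of the indices, so symmetrization does not increase it. Its dual norm is the largest nuclear norm of a flattening. For $\mathcal T\in(\mathbb R^p)^{\otimes d}$ and a unit vector $a$,
$$
|\mathcal T[a,\dots,a]|\le\|\mathcal T\|_\flat,\qquad \|\mathcal T\|_F\le p^{d/4}\|\mathcal T\|_\flat. \tag{5}
$$
The second inequality holds because every flattening has rank at most $p^{d/2}$.

If $\mathcal T\cdot\mathcal T'$ is the contraction of two tensors along one index, then
$$
\|\mathcal T\cdot\mathcal T'\|_\flat\le\|\mathcal T\|_\flat\|\mathcal T'\|_\flat . \tag{6}
$$
To see this, take one flattened summand $A$ of $\mathcal T$ and one flattened summand $A'$ of $\mathcal T'$. After transposing if necessary, the shared index is a column index of $A$ and a row index of $A'$. Their contraction then has the flattening $(A\otimes I)(I\otimes A')$, of norm at most $\|A\|\|A'\|$. Summing over all pairs gives (6).

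We use two published inequalities. For matrices $W_1,\dots,W_p$ with at most $D$ rows and columns, write $W(x)=\sum_jx_jW_j$. If
$$
\sum_jW_jW_j^{\mathrm T}\preceq I,\qquad\sum_jW_j^{\mathrm T}W_j\preceq I, \tag{7}
$$
then $\mathbb E\|W(G)\|\le\sqrt{2\log(2D)}$ for $G\sim\gamma_p$ (Tropp, 2015, Theorem 4.1.1). Next, let $X\sim Q\in\mathcal P$ and let $\mathcal S$ be a subset of the unit ball. Talagrand's comparison theorem gives
$$
\sup_{a\in\mathcal S}|a^{\mathrm T}X|\le C\Big(\mathbb E\sup_{a\in\mathcal S}|a^{\mathrm T}G|+u\Big)
$$
with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Under (7), the vectors $(y^{\mathrm T}W_jz)_{j\le p}$ with $|y|_2=|z|_2=1$ lie in the unit ball. Hence, for $D\ge3$ and $C$ large enough,
$$
\big\|\big(\|W(X)\|-C\sqrt{\log D}\big)_+\big\|_{L^2}\le1/D . \tag{8}
$$

**Lemma 8** *Let $X\sim Q\in\mathcal P$ and $D\ge3$. Let $\Phi,\Psi$ be vector-valued functions of $X$, of dimensions at most $D$. Suppose $\mathbb E\Phi\Phi^{\mathrm T}\preceq I$, $\mathbb E\Psi\Psi^{\mathrm T}\preceq I$ and $\mathbb E|\Phi|_2^4,\mathbb E|\Psi|_2^4\le D^2$. Then*
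$$
\|\mathbb E[\Phi\otimes X\otimes\Psi]\|_\flat\le C(\log D)^{3/2}.
$$

**Proof** By duality, it suffices to bound $\mathbb E[\Phi^{\mathrm T}A(X)\Psi]$ for matrices $A_1,\dots,A_p$ such that $(\sum_jA_jA_j^{\mathrm T})^{1/2}$ and $(\sum_jA_j^{\mathrm T}A_j)^{1/2}$ have trace at most one. Rotate $\Phi$ and $\Psi$ so that these two matrices are diagonal with decreasing entries. The $i$-th entry of each is then at most $1/i$.

Give index $i$ the level $\lfloor\log_2i\rfloor$. For each $t$, form one block from the columns of level $t$ and the rows of level at most $t$. Form another from the rows of level $t$ and the columns of level below $t$. These $O(\log D)$ blocks partition the entries of the $A_j$. We treat the first kind, since the second is handled by transposition.

Let $V_j$ be the block of $A_j$. It has at most $2^t$ columns and at most $2^{t+1}$ rows, and $\sum_jV_j^{\mathrm T}V_j\preceq4^{-t}I$. Therefore
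$$
\Gamma=\sum_jV_jV_j^{\mathrm T}+4^{-t}I
$$
has trace at most $3\cdot2^{-t}$, and the matrices $W_j=\Gamma^{-1/2}V_j$ satisfy (7).

Let $\Phi',\Psi'$ be the corresponding subvectors, and put $\Xi=|\Gamma^{1/2}\Phi'|_2|\Psi'|_2$. By Cauchy–Schwarz, $\mathbb E\,\Xi\le(2^t\operatorname{tr}\Gamma)^{1/2}\le\sqrt3$ and $\|\Xi\|_{L^2}\le\sqrt3D$. By (8), the block contributes at most
$$
\mathbb E\big[\Xi\,\|W(X)\|\big]\le C\sqrt{\log D}\ \mathbb E\,\Xi+\|\Xi\|_{L^2}/D\le C'\sqrt{\log D}.
$$
Summing over the blocks proves the lemma. ■

**Proof [Proof of Proposition 2]** For $1\le i\le d$, set
$$
K_i=\big(I+\mathbb E[X^{\otimes i}(X^{\otimes i})^{\mathrm T}]\big)^{1/2},\qquad\Phi_i=K_i^{-1}X^{\otimes i},
$$
and let $K_0=\Phi_0=1$. Then $\mathbb E\Phi_i\Phi_i^{\mathrm T}\preceq I$ and $\mathbb E|\Phi_i|_2^4\le\mathbb E|X|_2^{4i}\le(Cdp)^{2d}$. Lemma 8 with $D=(Cdp)^d$ gives
$$
\|\mathbb E[\Phi_{i-1}\otimes X\otimes\Phi_i]\|_\flat\le L:=C\{d\log(2p)\}^2 .
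$$
Regard $K_i$ as a tensor with $i$ row indices of size $p$ and one column index of size $p^i$. We have
$$
K_i=K_i^{-1}+\mathbb E[X^{\otimes i}\Phi_i^{\mathrm T}]=K_i^{-1}+K_{i-1}\cdot\mathbb E[\Phi_{i-1}\otimes X\otimes\Phi_i].
$$
By (6), $\|K_i\|_\flat\le1+L\|K_{i-1}\|_\flat$, so $\|K_d\|_\flat\le(1+L)^d$. Finally, $\mathbb E[wX^{\otimes d}]=K_d\cdot\mathbb E[w\Phi_d]$ and $|\mathbb E[w\Phi_d]|_2\le\|w\|_{L^2}$. Another use of (6) completes the proof. ■

**Lemma 9** *Let $R=2B+4$ and $H_Q=Dg_Q$. There is a constant $\rho\in(0,1)$ such that the following hold for all $P,Q\in\mathcal P$.*

*(a) On the ball of radius $R$, $\rho I\preceq H_Q\preceq\rho^{-1}I$, and $H_Q$ is $\rho^{-1}$-Lipschitz.*

*(b) If $|\beta|_2\le R-1$ and $|\mu-g_Q(\beta)|_2<\rho$, then $\mu=g_Q(\beta')$ for some $\beta'$ with $|\beta'-\beta|_2\le|\mu-g_Q(\beta)|_2/\rho$.*

*(c) If $M\ge p$, then $\mathbb E\|\widehat g-g_P\|_B^2\le Cp/M$.*

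**Proof** (a) The upper and Lipschitz bounds follow from the boundedness of $\sigma'$ and $\sigma''$ and from Hölder's inequality. For a large constant $t$ and any unit vector $a$, Cauchy–Schwarz gives $\mathbb E[(a^{\mathrm T}X)^2;|X^{\mathrm T}\beta|>t]\le\lambda/2$. Hence $a^{\mathrm T}H_Q(\beta)a\ge\sigma'(t)\lambda/2$.

(b) The map $g_Q-\mu$ is the gradient of a convex function. By (a), this function has a positive outward derivative on the unit sphere around $\beta$. It therefore has a stationary point $\beta'$ inside the sphere, and strong convexity gives the bound.

(c) The norm is the supremum of the centered empirical process of $\sigma(X^{\mathrm T}\beta)a^{\mathrm T}X$ over $|\beta|_2\le B$ and $|a|_2\le1$. The increments of this function have sub-exponential norm at most $C(|\beta-\beta'|_2+|a-a'|_2)$. Chain from the origin along $2^{-i}$-nets, which have size at most $e^{Cp(i+1)}$. By Bernstein's inequality, the largest link at level $i$ has $L^2$ norm at most
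$$
C2^{-i}\big\{\sqrt{p(i+1)/M}+p(i+1)/M\big\}.
$$
Summing over $i\ge0$ proves the claim. ■

**Lemma 10** *There are constants $\eta$ and $T_0$ such that the following holds for all large $\ell$. Put $A=\ell\log(3p)$ and $\Lambda=A^{43(T+1)}$. For $Q\in\mathcal P$, we have $\deg f_Q\le\ell^{6T}\le\Lambda$. Moreover, at every $\mu=g_Q(\beta)$ with $|\beta|_2\le B+2$,*
$$
|f_Q(\mu)-v^{\mathrm T}\beta|\le Ce^{-\ell/2},\qquad\sum_{d\ge1}\frac{\|D^df_Q(\mu)\|_\flat}{d!\,\Lambda^d}\le1 . \tag{9}
$$

**Proof** Each step of (2) multiplies the bound on the degree by at most $(\ell^2+1)\ell^3\le\ell^6$, which gives the first claim.

**Approximation of the link.** Suppose a function is analytic and bounded by one inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho$. Its Chebyshev truncation of degree $K$ then has error at most $2\varrho^{-K}/(\varrho-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Since $|\sigma'|\le1$ on the strip $|\operatorname{Im}z|\le1$, this applies to $\sigma'(\ell^2z)$ with $\varrho=1+\ell^{-2}$. It yields
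$$
|\sigma_\ell-\sigma|+|\sigma_\ell'-\sigma'|\le e^{-\ell/2}\quad\text{on }[-\ell^2,\ell^2].
$$
A polynomial of degree at most $K$ that is bounded by one on $[-1,1]$ has derivative at most $K^2$ there, by Markov's inequality. It is also bounded by $(2|z|)^K$ for real $|z|>1$. Thus $|\sigma_\ell^{(d)}(t)|\le2\ell^{4d}$ for $|t|\le\ell^2$, and the same bound holds elsewhere with the extra factor $(2|t|/\ell^2)^{\ell^3}$.

For $|b|_2\le R$, Cauchy–Schwarz and sub-Gaussianity give
$$
\mathbb E\big[(2|X^{\mathrm T}b|/\ell^2)^{2\ell^3};\,|X^{\mathrm T}b|>\ell^2\big]\le(C/\sqrt\ell)^{2\ell^3}\cdot2e^{-c\ell^4}.
$$
Two facts follow on the ball of radius $R$. First, $\widetilde g$ and $\widetilde H$ are within $\zeta=Ce^{-\ell/2}$ of $g_Q$ and $H_Q$. Second, $\|\sigma_\ell^{(d)}(X^{\mathrm T}b)\|_{L^2}\le3\ell^{4d}$. The derivative $D^d\widetilde g(b)=\mathbb E[\sigma_\ell^{(d)}(X^{\mathrm T}b)X^{\otimes(d+1)}]$ vanishes for $d>\ell^3$, so Proposition 2 gives
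$$
\|D^d\widetilde g(b)\|_\flat\le A^{12(d+1)}\quad\text{for all }d . \tag{10}
$$

**Bound on the error.** Take $\eta=\rho/2$, so that $0\preceq I-\eta\widetilde H\preceq(1-\rho^2/4)I$ on the ball. Let $e_t=|b_t(\mu)-\beta|_2$. By Lemma 9(a), a gradient step gives $e_{t+1}\le(1-\rho^2/2)e_t+\zeta$. In a Newton step, the matrix multiplying $\widetilde g(b_t)-\mu$ in (2) is within $C\zeta$ of $H_Q(b_t)^{-1}$. Hence $e_{t+1}\le C_1(e_t^2+\zeta)$ for a constant $C_1\ge1$.

Choose the constant $T_0$ so that $e_{T_0}\le1/(8C_1)$ for large $\ell$. By induction, $e_t\le B+2$ throughout, so all iterates stay in the ball, and
$$
2C_1e_{T_0+i}\le\max\{4^{-2^i},\,4C_1^2\zeta\}.
$$
Taking $i=\lceil\log_2\ell\rceil$ proves the first part of (9).

**Bound on the derivatives.** For a vector- or matrix-valued polynomial $G$, regard $D^dG$ as a tensor in all its indices. Define
$$
[G]_{x,r}=\sum_{d\ge1}\|D^dG(x)\|_\flat\frac{r^d}{d!},\qquad\|G\|_{x,r}=\|G(x)\|_\flat+[G]_{x,r}.
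$$
Multiplying or substituting Taylor expansions involves only successive one-index contractions and symmetrization. By (6), $\|\cdot\|_{x,r}$ is therefore submultiplicative under matrix products, and
$$
[b]_{x,r}\le s\ \Longrightarrow\ [G\circ b]_{x,r}\le[G]_{b(x),s}.
$$
Also, $[G]_{x,ur}\le u[G]_{x,r}$ for $0\le u\le1$.

Let $s=A^{-40}$. By (10), both $[\widetilde g]_{b,s}$ and $[\widetilde H]_{b,s}$ are at most $\exp(A^{-4})-1\le\ell^{-2}$ for $|b|_2\le R$. Suppose $r\le s$ and $[b_t]_{\mu,r}\le s$. Then
$$
\|I-\eta\widetilde H\circ b_t\|_{\mu,r}\le1+\ell^{-2},\qquad\|\widetilde g\circ b_t-\mathrm{id}\|_{\mu,r}\le C .
$$
Equation (2) now gives $[b_{t+1}]_{\mu,r}\le s+C\ell^2\le A^3$, and hence $[b_{t+1}]_{\mu,rA^{-43}}\le s$. Starting from $b_0=0$ and $r=s$, we obtain $[b_T]_{\mu,1/\Lambda}\le1$. Contracting with $v$ proves the second part of (9). ■

**Lemma 11** *For a fixed polynomial $f$ of degree at most $m$, we have $\mathbb E\,\mathsf U[f]=f(\mu^*)$ and*
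$$
\operatorname{Var}\mathsf U[f]\le\sum_{d=1}^{\deg f}\Big(\frac{\kappa^2d}{N}\Big)^d\Big\|\frac{D^df(\mu^*)}{d!}\Big\|_F^2 .
$$

**Proof** As a function of $(\bar\mu_1,\dots,\bar\mu_m)$, expression (4) is symmetric, affine in each argument, and equal to $f$ on the diagonal. By polarization, these properties determine it. It is therefore unchanged if $D^df(0)$ and $\bar\mu_j$ are replaced by $D^df(\mu^*)$ and $\bar\mu_j-\mu^*$. The latter vectors are independent and centered, with covariance at most $(\kappa^2/n)I$. Terms with different index sets are thus orthogonal, and the bound follows from $\binom md\ge(m/d)^d$. ■

**Proof [Proof of Theorem 1]** The loss is at most $4B^2$, so we may assume $M\ge p$. Our choice of $\ell$ gives $e^{-\ell/2}\le N^{-2}$ and $\Lambda\le\exp\{C(\log\log N)^2\}\le m$.

Let $\Delta=\|g_{\widehat Q}-g_P\|_B$. By (3) and Lemma 9(c), $\mathbb E\Delta^2\le C(p/M+N^{-2})$. The event $\{\Delta\ge\rho\}$ therefore contributes at most $C(p/M+N^{-2})$ to the risk.

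Now condition on the unlabeled data, suppose $\Delta<\rho$, and write $f=f_{\widehat Q}$. By Lemma 9(b), $\mu^*=g_{\widehat Q}(\bar\beta)$ with $|\bar\beta-\beta^*|_2\le\Delta/\rho<1$. By Lemmas 10 and 11, the conditional bias of $\mathsf U[f]$ is at most $\Delta/\rho+CN^{-2}$.

For the variance, we first sharpen (9) for $d=1,2$. Let $F=v^{\mathrm T}g_{\widehat Q}^{-1}$. On the ball of radius $\rho/2$ around $\mu^*$, Lemma 9 shows that $F$ has a bounded Lipschitz gradient, and Lemma 10 shows that $|f-F|\le CN^{-2}$. Take a unit vector $a$ and $t=\pm\Lambda^{-3}$. By (5) and (9), the Taylor terms of $f(\mu^*+ta)$ of degree at least three sum to at most $(\Lambda|t|)^3=t^2$ in absolute value. Since $N^{-2}\le t^2$,
$$
\Big|\,t\,D(f-F)(\mu^*)[a]+\tfrac12t^2D^2f(\mu^*)[a,a]\Big|\le Ct^2 .
$$
Adding and subtracting the two choices of sign gives $|Df(\mu^*)|_2\le C$ and $\|D^2f(\mu^*)\|\le C$. In particular, $\|D^2f(\mu^*)\|_F^2\le Cp$.

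For $d\ge3$, (5) and (9) give $\|D^df(\mu^*)/d!\|_F\le\Lambda^dp^{d/4}$. As $\deg f\le\Lambda$, Lemma 11 bounds the conditional variance by
$$
\frac CN+\frac{Cp}{N^2}+\sum_{d\ge3}\Big(\frac{\kappa^2\Lambda^3\sqrt p}{N}\Big)^d\le\frac{C'p}{N^2}.
$$
Here we used $N\le p\le N^{2-\epsilon}$ and $\Lambda=N^{o(1)}$. Projection onto $[-B,B]$ does not increase the loss, so the theorem follows. ■

## Appendix B. Proofs for Section 3.2

Fix $k\ge3$ and let $b=k^{-1/2}(1,\dots,1)^{\mathrm T}\in\mathbb R^k$. Call a function *elementary* if it has the form $\prod_{l=1}^kf_l(w_l)$ with $|f_l|\le1$ and $\int f_l\,d\gamma_1=0$. An elementary function is orthogonal in $L^2(\gamma_k)$ to every polynomial of degree below $k$, because each monomial of such a polynomial omits a variable.

The next lemma shows that a small change of design can hide a change of intercept from all low-order moments.

**Lemma 12** *There are $\delta_k\in(0,1]$ and finitely many elementary functions $h_r$ with the following property. For each $\delta\in[0,\delta_k]$, there is $h=\sum_ra_rh_r$ with $\sum_r|a_r|\le\delta/(2\delta_k)$ such that*
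$$
\int(1+h(w))\,\sigma(\delta+b^{\mathrm T}w)\,\pi(w)\,d\gamma_k=\int\sigma(b^{\mathrm T}w)\,\pi(w)\,d\gamma_k \tag{11}
$$
*for every polynomial $\pi$ of degree below $k$.*

**Proof** Use factors $f_l=\chi_l'/\varphi$, where $\varphi$ is the standard normal density and $\chi_l$ is a compactly supported tent function, scaled so that $|f_l|\le1$. Suppose that $\sigma(b^{\mathrm T}w)\pi(w)$ is orthogonal to all products of such factors. Integration by parts shows that
$$
\partial_1\cdots\partial_k\{\sigma(b^{\mathrm T}w)\pi(w)\}\equiv0 .
$$
If $\pi\ne0$, let $\pi_*$ be its top homogeneous part, of degree $j$. Choose $w$ with $b^{\mathrm T}w<0$ and $\pi_*(w)\ne0$. For every $i$, $e^{-t}\sigma^{(i)}(t)\to1$ as $t\to-\infty$. By Leibniz's rule, the displayed derivative at the point $uw$ equals
$$
e^{ub^{\mathrm T}w}u^j\{k^{-k/2}\pi_*(w)+o(1)\}\quad\text{as }u\to\infty,
$$
which is a contradiction. Hence $\pi=0$.

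It follows that the functionals $\pi\mapsto\int h_r\,\sigma(b^{\mathrm T}w)\pi\,d\gamma_k$, for suitable products $h_r$, form a basis of the dual of the polynomials of degree below $k$. Equation (11) is then a square linear system for $(a_r)$. Its matrix is continuous in $\delta$ and invertible at $\delta=0$, and its right side is $O(\delta)$. For small $\delta$ it has a solution with $\sum_r|a_r|\le C_k\delta$. Take $\delta_k\le1/(2C_k)$ small enough. ■

Put $p'=p-1$, $X=(1,Z)$ and $v=e_1$. For $U\in\mathbb R^{p'\times k}$ with $U^{\mathrm T}U=I$, consider two models:

- Model 0 has $Z\sim\gamma_{p'}$ and $\beta^*=(0,Ub)$.
- Model 1 has $Z\sim Q_U$ and $\beta^*=(\delta,Ub)$, where $dQ_U/d\gamma_{p'}=1+h(U^{\mathrm T}z)$.

Both satisfy Assumptions 1 and 2. Indeed, $|\beta^*|_2\le\sqrt2$ and $\mathbb E[XX^{\mathrm T}]=I$. Since $|h|\le1/2$, the exponential moment in Assumption 1 is at most $\frac32e^{1/16}(7/8)^{-1/2}<2$.

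Let $\mathsf L_{i,U}$ be the law of one labeled pair in Model $i$. With $U$ uniformly distributed, define
$$
\mathbb P_0=\mathbb E_U\big[\mathsf L_{0,U}^{N}\otimes\gamma_{p'}^{M}\big],\qquad
\mathbb P_*=\mathbb E_U\big[\mathsf L_{1,U}^{N}\otimes\gamma_{p'}^{M}\big],\qquad
\mathbb P_1=\mathbb E_U\big[\mathsf L_{1,U}^{N}\otimes Q_U^{M}\big].
$$

**Lemma 13** *Let $p\ge N^{1+\epsilon}$, fix $k\ge6(1+\epsilon)/\epsilon$, and put $s=p'/(8k^2)$. As $N\to\infty$, the following hold uniformly in $p$, $M$ and $\delta\le\delta_k$.*

*(a) $\mathrm{TV}(\mathbb P_0,\mathbb P_*)\to0$.*

*(b) If $M\|h\|_\infty^2\le s/2$, then $\mathrm{TV}(\mathbb P_*,\mathbb P_1)\to0$.*

**Proof** For two frames $U,U'$, let $\tau=\|U^{\mathrm T}U'\|\le1$. If $g\in L^2(\gamma_k)$ is orthogonal to the polynomials of degree below $k$, then
$$
\Big|\int g(U^{\mathrm T}z)g(U'^{\mathrm T}z)\,d\gamma_{p'}\Big|\le\tau^k\|g\|_{L^2}^2 . \tag{12}
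$$
To see this, expand both factors in Hermite polynomials in the singular bases of $U^{\mathrm T}U'$. Each term of degree $d$ is multiplied by a product of $d$ singular values.

Let $\nu$ be the product of $\gamma_{p'}$ and a fair coin. The density of $\mathsf L_{i,U}$ with respect to $\nu$ has the form $L_i(U^{\mathrm T}z,y)$, with values in $(0,3]$. By (11) and the orthogonality of $h$, inequality (12) applies to $(L_1-L_0)(\cdot,y)$ for both values of $y$.

**Overlap of posterior draws.** Let $\mathcal D$ consist of at most $N$ labeled pairs, conditionally independent given the frame, each from a specified one of the two models. Let $L_U$ be its likelihood and $\bar L$ the prior mean of $L_U$. Write $\mathbb E$ for expectation over $\mathcal D$ and two independent posterior draws $U,U'$. Write $\mathbb E_{\rm pr}$ for expectation over two independent prior draws. For $F=F(U,U')\ge0$, two applications of Cauchy–Schwarz give
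$$
\mathbb EF=\int\frac{\mathbb E_{\rm pr}[FL_UL_{U'}]}{\bar L}\le\int\big(\mathbb E_{\rm pr}[F^2L_UL_{U'}]\big)^{1/2}\le\big(3^N\mathbb E_{\rm pr}F^2\big)^{1/2},
$$
where the integrals are with respect to the product of copies of $\nu$.

Under the prior, each entry of $U^{\mathrm T}U'$ is distributed as a coordinate of a uniform unit vector. Its even moments are at most those of $\mathcal N(0,1/p')$. Since $\tau\le\|U^{\mathrm T}U'\|_F$, Jensen's inequality gives $\mathbb E_{\rm pr}e^{2s\tau^2}\le\sqrt2$. Hence $\mathbb Ee^{s\tau^2}\le e^N$. With $\tau_0^2=4N/s$, we obtain
$$
\mathbb E\big[e^{s\tau^2/2};\tau>\tau_0\big]\le e^{-N},\qquad\tau_0^k\le C_kp^{-3}. \tag{13}
$$

**Proof of (a).** Change the labeled pairs from Model 0 to Model 1 one at a time. Two consecutive mixtures give the same law to the other $N-1$ pairs, which we call $\mathcal D$. Given $\mathcal D$, their densities for the remaining pair differ by the posterior mean of $(L_1-L_0)(U^{\mathrm T}z,y)$. By (12), the expected squared $L^2(\nu)$ norm of this difference is at most $9\,\mathbb E\tau^k$. Therefore (13) gives
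$$
\mathrm{TV}(\mathbb P_0,\mathbb P_*)\le\tfrac32N\big(\tau_0^k+e^{-N}\big)^{1/2}\to0 .
$$

**Proof of (b).** The labeled data $\mathcal D$ have the same law under $\mathbb P_*$ and $\mathbb P_1$. The likelihood ratio is the posterior mean, given $\mathcal D$, of $\prod_{i\le M}\{1+h(U^{\mathrm T}Z_i)\}$, where the $Z_i$ are the unlabeled points. By (12) and (13),
$$
1+\chi^2(\mathbb P_1\|\mathbb P_*)\le\mathbb E\exp\big(M\|h\|_\infty^2\tau^k\big)\le\exp(s\tau_0^k/2)+e^{-N}\to1 .
$$
This proves the lemma. ■

**Proof [Proof of Theorem 3]** Take $k$ as in Lemma 13 and $\delta=\delta_k\min\{1,\sqrt{s/M}\}$. Then $M\|h\|_\infty^2\le s/4$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ for large $N$. The target equals $0$ under $\mathbb P_0$ and $\delta$ under $\mathbb P_1$. Le Cam's method gives
$$
\mathfrak R\ge\delta^2/16\ge c_\epsilon\min\{1,p/M\}.
$$

For the other term, we adapt the usual detection argument for dense regression (Ingster et al., 2010). Let $Z\sim\gamma_{p'}$ under both hypotheses, so the unlabeled data are uninformative. For small $t>0$, set $\pi_t=\int\sigma(1+tw)\,d\gamma_1$ and $\theta_t=\sigma^{-1}(\pi_t)$. Since $\sigma''(1)\ne0$, we have $|\theta_t-1|\asymp t^2$.

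Compare $\beta^*=(\theta_t,0)$ with $\beta^*=(1,tu)$, where $u$ is a uniform unit vector. The likelihood ratio of one pair is
$$
1+\frac{y-\pi_t}{\pi_t(1-\pi_t)}\,g(u^{\mathrm T}z),\qquad g(w)=\sigma(1+tw)-\pi_t .
$$
The function $g$ is centered, its linear Hermite coefficient is $O(t)$, and the rest of its expansion has norm $O(t^2)$. Put $\xi=u^{\mathrm T}u'$. The inner product of the ratios for $u$ and $u'$ is thus at most $1+a_t\xi+Ct^4\xi^2$, with $0\le a_t\le Ct^2$. Cauchy–Schwarz and the moment comparison with $\mathcal N(0,1/p')$ give
$$
1+\chi^2\le\mathbb E\,e^{Na_t\xi+CNt^4\xi^2}\le e^{N^2a_t^2/p'}\big(1-4CNt^4/p'\big)^{-1/4}.
$$
For $t^4=c\min\{1,p'/N^2\}$ with $c$ small, the right side is at most $2$. Le Cam's method gives $\mathfrak R\ge c'\min\{1,p/N^2\}$. Combining the two bounds proves the theorem. ■

## Appendix C. Proofs for Section 3.3

**Proof [Proof of Theorem 6]** Fix $k\ge6a/(a-1)$ and take $h=\sum_ra_rh_r$ from Lemma 12 with $\delta=\delta_k$. Write $h_r=\prod_lf_{rl}$. By changing the sign of $f_{r1}$ where needed, we may assume $a_r\ge0$. Then $\sum_r2a_r\le1$.

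Given an instance of $\mathrm{Parity}(k,q)$, append fair coins so that $k$ divides $q$. Put $N=\lceil q^{2/(a-1)}\rceil$, so that $N/p\le q^{-2}$. Let $M$ be a polynomial bound on the number of unlabeled points that the estimator reads. One trial of the reduction has four steps.

**Step 1: Gaussian parity samples.** Partition $\{1,\dots,q\}$ uniformly at random into $k$ blocks of equal size. Let the columns of $A\in\mathbb R^{q\times k}$ be the normalized indicators of the blocks. Under the alternative, call the partition *good* if $S$ meets every block once. This has probability at least $k!/k^k$. For a good partition, let $E\in\mathbb R^{q\times k}$ consist of the coordinate vectors of $S$, in block order. The reduction does not know $E$, but it knows that
$$
A^{\mathrm T}E=\alpha I,\qquad\alpha=\sqrt{k/q}. \tag{14}
$$

Map each parity sample $x$ to a vector $V\in\mathbb R^q$ as follows. Choose $r$ with probability $2a_r$, and draw independent coordinates $V_i$ with density $(1+x_if_{rl})\varphi$, where $l$ is the block containing $i$. With the remaining probability, draw $V\sim\gamma_q$. Under the null, $V\sim\gamma_q$. Under the alternative with a good partition, averaging over $x$ shows that the density of $V$ with respect to $\gamma_q$ is
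$$
1+\sum_r2a_r\cdot\tfrac12h_r(E^{\mathrm T}V)=1+h(E^{\mathrm T}V).
$$

**Step 2: labeled data.** Draw a uniform frame $U'$ and a labeled sample $\mathcal D\sim\mathsf L_{1,U'}^N$. Let $\Pi$ be the projection onto the span of its covariates $Z_1,\dots,Z_N$, and put $W=\Pi U'$.

The likelihood of $\mathcal D$ depends on $U'$ only through $W$. The posterior of $U'$ is therefore invariant under all orthogonal maps that fix every $Z_i$. Consequently, given $(\mathcal D,W)$, the matrix $U'-W$ is uniform among the matrices with columns in $\ker\Pi$ and Gram matrix $I-W^{\mathrm T}W$.

Abandon the trial if $\|W\|\ge\alpha$. We check that this has probability $o(1)$. For a column $u$ of $U'$ and Gaussian covariates, $|\Pi u|_2^2$ is $\mathrm{Beta}(N/2,(p'-N)/2)$. Its moments are at most those of $\chi_N^2/p'$, so $\mathbb E\exp(p'|\Pi u|_2^2/4)\le2^{N/2}$. The actual covariates have density at most $(3/2)^N$ relative to Gaussian ones. Hence
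$$
\mathbb P\big(\|W\|^2>4kN/p'\big)\le k(3/2)^N2^{N/2}e^{-N}\to0,
$$
and $4kN/p'<\alpha^2$ for large $q$.

**Step 3: alignment.** Put $J_0=\alpha^{-1}WA^{\mathrm T}$, so that $\|J_0\|<1$. Compute a Cholesky factor $K$ with $K^{\mathrm T}K=I-J_0^{\mathrm T}J_0$. Draw a uniform linear isometry $J_1$ from $\mathbb R^q$ into $\ker\Pi$, which is possible because $p'-N\ge q$. Then $J=J_0+J_1K$ satisfies $J^{\mathrm T}J=I$.

Under the alternative with a good partition, define $U=JE$. By (14),
$$
U=W+J_1KE,\qquad(KE)^{\mathrm T}(KE)=I-W^{\mathrm T}W .
$$
By Step 2, $U$ has the same conditional law as $U'$ given $(\mathcal D,W)$. Thus the labeled sample is correctly distributed for the frame $U$, although the reduction cannot compute $U$.

**Step 4: unlabeled data.** Take $M$ independent vectors $V$ from Step 1. Map each to
$$
Z=JV+(I-JJ^{\mathrm T})G,\qquad G\sim\gamma_{p'},
$$
with a fresh $G$ each time. Prepend the intercept to all covariates and run the estimator. The trial reports the alternative if $\widehat\theta>\delta_k/2$.

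**Correctness.** Under the null, the unlabeled points are standard Gaussian and independent of $\mathcal D$. The input therefore has law $\mathbb P_*$, up to an event of probability $o(1)$. By Lemma 13(a), it is within $o(1)$ of $\mathbb P_0$ in total variation. Since $\beta_1^*=0$ under $\mathbb P_0$, uniform consistency shows that the trial reports the alternative with probability $o(1)$.

Under the alternative with a good partition, the unlabeled points are independent draws from $Q_U$ given $(\mathcal D,J)$. The input then has law $\mathbb P_1$, up to an event of probability $o(1)$. Since $\beta_1^*=\delta_k$ under $\mathbb P_1$, the trial reports the alternative with probability $1-o(1)$.

Run $\lceil2k^k/k!\rceil$ independent trials, and report the alternative if any trial does. Both error probabilities are at most $e^{-2}+o(1)$. The non-Gaussian draws can be made by rejection sampling in expected time $O_k(1)$ each. The total expected time is thus $O_k(q^{c_*})$, where $c_*$ depends only on $a$ and on the running time of the estimator. Stopping at ten times this bound adds at most $1/10$ to the error, which remains below $1/3$ for large $q$. ■

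**Proof [Proof of Proposition 7]** Take $n=1$, and fix a constant $\ell$ for which the first bound in (9) is at most $\omega/2$. Then $f_P$ has bounded degree, and $\Lambda$ is polylogarithmic in $N$. By (5) and Lemmas 10 and 11, $\mathsf U[f_P]$ has bias at most $\omega/2$ and variance at most
$$
\sum_{d\ge1}\big(\kappa^2\Lambda^3\sqrt p/N\big)^d\to0 .
$$

Let $\widehat P$ be the empirical law of the unlabeled points, and output $\mathsf U[f_{\widehat P}]$. The quantity $\mathsf U[f_Q]$ is a polynomial of bounded degree in the $\bar\mu_j$ and the moments of $Q$ of order at most $\ell^3+1$. It has $N^{O(1)}$ terms with bounded coefficients, so it can be evaluated in polynomial time.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all $|\bar\mu_j|_2$ are at most $N^2$ and all these moments of $\widehat P$ are within $N^{O(1)}/\sqrt M$ of those of $P$. On this event, for $M$ a large enough power of $N$,
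$$
\big|\mathsf U[f_{\widehat P}]-\mathsf U[f_P]\big|\le N^{O(1)}/\sqrt M\to0 .
$$
The implied exponents depend only on $\ell$ and the constants of the assumptions, and all bounds are uniform in $P$ and $\beta^*$. ■

## References

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

A. Chakrabortty and T. Cai. Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.*, 46(4):1541–1572, 2018.

W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Symposium on Foundations of Computer Science*, 2017.

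I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 39(2):606–645, 2009.

Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4:1476–1526, 2010.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint, 2024.

F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 29:241–260, 1991.

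O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*, 2014.

P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.*, 116(29):14516–14525, 2019.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2):1–230, 2015.

J. Tu, W. Liu, and X. Mao. Distributed estimation on semi-supervised generalized linear model. *J. Mach. Learn. Res.*, 25:1–41, 2024.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

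J. Wolfowitz. The minimum distance method. *Ann. Math. Statist.*, 28(1):75–88, 1957.

A. Zhang, L. D. Brown, and T. T. Cai. Semi-supervised inference: General theory and estimation of means. *Ann. Statist.*, 47(5):2538–2566, 2019.
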